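# Replicates versus Counts: The Number of Resamples Needed to Learn the Bootstrap Law of a Mean on Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many Efron resamples are needed to estimate the bootstrap law of the mean of $n$ arbitrary vectors in $\mathbb R^p$, to a small fixed accuracy uniformly over rectangles, when the mean is treated as a black box. From the replicates alone, the worst-case answer is $\min\{n,p\}$, up to powers of $\log(np)$. If one also records how often each observation was drawn, $O(\log^8(np))$ resamples suffice, although our estimator is not computationally efficient. A similar gap holds for computing one-sided simultaneous bounds that are both valid and tight under the bootstrap law.

## 1 The Monte Carlo Cost of Uniform Guarantees

Fix data $Z_1,\dots,Z_n\in\mathbb R^p$ with $n\ge2$, and let $\widehat\theta$ be their mean. The $b$-th bootstrap resample is described by a vector of *counts* $w_b$, whose $i$-th entry is the number of times $Z_i$ occurs among $n$ uniform draws. The resulting *replicate* is

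$$T_b=\sqrt n(\widehat\theta^{(b)}-\widehat\theta)=Aw_b,\qquad 1\le b\le B,\tag{1}$$

where the $p\times n$ matrix $A$ has columns $A_i=(Z_i-\widehat\theta)/\sqrt n$ and rows $a_1,\dots,a_p$. Let $P^*$ be the law of $T_1$ given the data. A rectangle is a product of closed intervals, possibly unbounded.

Kuchibhotla (n.d.) points out that bootstrap consistency theorems concern $P^*$, whereas a reported region is computed from $B$ draws. To control the probability of a rectangle chosen after seeing the draws, one would like an estimate $\widehat P$ with

$$\|\widehat P-P^*\|_{\rm re}:=\sup_{R\text{ a rectangle}}|\widehat P(R)-P^*(R)|\to0 .\tag{2}$$

That note takes $\widehat P$ to be the empirical measure of the replicates, argues from the VC dimension that order $p$ draws are needed, and asks whether one can manage with no more than $n$. It then bypasses (2) by certifying a single region through conformal prediction. Other work on small resampling budgets likewise treats the coverage or length of one interval or region (Hall, 1986; Lam and Liu, 2023; He and Lam, 2024; Paul and Kuchibhotla, 2026).

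The VC argument does not decide whether (2) is out of reach. The lower bounds behind it concern empirical measures (see Hinrichs, 2004) or unrestricted distributions. Here $P^*$ is an $n$-fold convolution, and a better estimator might exploit this. We therefore study

$$\mathcal R_B=\inf_{\widehat P}\ \sup_{Z_1,\dots,Z_n}\mathbb E\,\|\widehat P-P^*\|_{\rm re}$$

for two classes of possibly randomized estimators:

- For $\mathcal R_B^{\rm rep}$, the estimator sees $\widehat\theta$ and $T_1,\dots,T_B$.
- For $\mathcal R_B^{\rm cnt}$, it also sees $w_1,\dots,w_B$.

Neither class sees $A$. This models a black-box estimator that is exactly linear, with unknown influence values. All our results concern Monte Carlo error given the data. They make no claim about bootstrap consistency or the coverage of a population parameter.

Throughout, $c$ and $C$ are positive absolute constants whose values may change, and

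$$L=\log(2np),\qquad \kappa=\min\{p,\ n/\log n\}.$$

**Two Easy Cases.** If the counts are known and span $\mathbb R^n$, then (1) can be solved for $A$, but this takes at least $n$ resamples. If $P^*$ is nearly Gaussian, as in Chernozhukov et al. (2017), one can estimate its covariance from the replicates and apply a Gaussian comparison inequality. Neither argument helps when $B\ll n$ and a few observations may dominate each coordinate. *How many resamples does (2) require when nothing is assumed about the data?*

## 2 The Limit of Methods Based on Replicates

Without the counts, the convolution structure saves almost nothing until $p$ exceeds $n$.

**Theorem 1.** *For all $B\ge1$:*

*(a) if $\kappa\ge C$, then $\mathcal R_B^{\rm rep}\ge c\exp(-CB/\kappa)$;*

*(b) $\mathcal R_B^{\rm rep}\le C\min\{(p/B)^{1/2},\ (nL^8/B)^{1/10}\}$.*

*Proof.* See Appendix A for (a) and Appendix C for (b). □

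If $p\to\infty$ and $p\le n/\log n$, then $\mathcal R_B^{\rm rep}\to0$ exactly when $B/p\to\infty$. In this range the dimension requirement in Kuchibhotla (n.d.) is correct for every estimator based on replicates, even for a sample mean. For $p\ge n$, the threshold is $n$ up to powers of $L$.

The example behind (a) hides one bit in each of about $\kappa$ coordinates. The bit selects one of two short lists of integers whose power sums agree to high order. A further $O(\log\kappa)$ observations, on geometrically increasing scales, mask the difference. The bit shows only when a resample misses nearly all of the mask, which has probability of order $1/\kappa$. Even so, it changes the probability of the coordinate's smallest value by a factor close to $e$, and a rectangle adds these changes across coordinates.

All data sets in the example have the same sample covariance, so (a) continues to hold when that matrix is supplied. The data are sparse nonnegative integers, far from the Gaussian regime, and the constants obtained are enormous. The closest lower bounds we know concern learning one-dimensional sums in total variation (Daskalakis et al., 2015; De et al., 2018). There the probabilities of the summands are unknown, whereas the bootstrap fixes every atom's probability at $1/n$.

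## 3 An Improvement Based on the Counts

The counts are generated by the analyst, so recording them requires no further evaluation of the estimator.

**Theorem 2.** *For all $B\ge1$:*

*(a) $\mathcal R_B^{\rm cnt}\le CL/B^{1/8}$;*

*(b) if $\min\{n,p\}\ge C$ and $B\le c\log^3\min\{n,p\}$, then $\mathcal R_B^{\rm cnt}\ge 1/20$.*

*Proof.* See Appendix B for (a) and Appendix D for (b). □

Part (a) needs no moment, sparsity or nondegeneracy condition. When $p=n$, the counts reduce the budget from at least order $n/\log n$ to at most order $\log^8n$. When $\log p=o(n^{1/8})$, they give (2) with $B=o(n)$. We do not determine the correct exponent between 3 and 8.

To describe the estimator, put $\varepsilon=L/B^{1/8}$ and $D=\lceil L/\varepsilon^2\rceil$. Let $\mathcal V$ be the space of vectors in $\mathbb R^n$ with zero sum. Let $\mathcal S_D$ consist of the vectors in $\mathcal V$ that are constant outside at most $D$ coordinates. If $\varepsilon$ exceeds a small absolute constant, return the point mass at zero. Otherwise proceed as follows.

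1. For each $j$, choose $v_j\in\mathcal S_D$ to minimize the empirical $15/16$-quantile of $|T_{b,j}-\langle w_b,v\rangle|$ over $b\le B/2$.

2. For $b>B/2$, form the residuals $y_{b,j}=T_{b,j}-\langle w_b,v_j\rangle$. Using medians of means with $\lceil24L\rceil$ groups, estimate the mean of $y_{b,j}y_{b,l}$ by $\widehat\Gamma_{jl}$ and the mean of $y_{b,j}(w_{b,i}-1)$ by $\widehat\beta_{ji}$.

3. With $\gamma_0=C_0\sqrt{L/B}$ for a large constant $C_0$, choose $\widehat r_1,\dots,\widehat r_p\in\mathcal V$ such that
$$|\widehat\Gamma_{jl}-\langle\widehat r_j,\widehat r_l\rangle|\le\gamma_0\|\widehat r_j\|\|\widehat r_l\|,\qquad|\widehat\beta_{ji}-\widehat r_{ji}|\le\gamma_0\|\widehat r_j\|\quad\text{for all }i,j,l.\tag{3}$$
If there is no solution, take them all to be zero.

4. Let $\widehat A$ have rows $v_j+\widehat r_j$, and return the law $\widehat P$ of $\widehat Aw$ for a fresh count vector $w$.

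The choices are made from semialgebraic sets and can be taken measurable. Steps 1 and 3 are exhaustive searches, so Theorem 2 bounds the number of resamples and not the running time. The matrix $\widehat A$ need not be close to $A$ in Euclidean norm. It only reproduces the large entries of each row and the inner products of what remains.

Regressing replicates on counts goes back to Efron (1990). Wager et al. (2014) use order $n$ resamples for the related infinitesimal jackknife, and Lin et al. (2022) use logarithmically many subsets when the influences are assumed sparse. Step 1 is sparse recovery (Candès et al., 2006), analyzed by the small-ball method (Mendelson, 2015). Step 2 is a linear sketch (Alon et al., 1999).

Our analysis borrows its outline from O'Donnell et al. (2022). They split each facet of a polytope into a sparse head and a regular tail, and combine a Lindeberg argument with anti-concentration. They compare two distributions of weights under one matrix. We must compare two matrices, one of which is unknown.

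## 4 An Application to Simultaneous Bounds

Conformal calibration produces a region of $P^*$-probability at least $1-\alpha$ with a budget free of $n$ and $p$. One may hope to add a guarantee on its size. Fix $\alpha\in(0,1/4]$, and call a vector of lower limits $t\in\mathbb R^p$ *efficient* if

$$P^*\{x:x\ge t\}\ge1-\alpha,\qquad\text{and}\qquad\sum_jt_j\ge\sum_jt'_j\ \text{ whenever }\ P^*\{x:x\ge t'\}\ge1-\alpha/2 .$$

Thus $t$ must be valid, and on average as tight as ideal bootstrap limits that are allowed only half the error probability.

**Theorem 3.** *(a) Let $\delta\in(0,1)$ and $B\ge(CL/(\alpha\delta))^8$. Some procedure using the counts returns an efficient vector with probability at least $1-\delta$, for all data.*

*(b) Let $\kappa$ exceed a constant depending only on $\alpha$, and let $B\le c\alpha^2\kappa$. For every procedure using only $\widehat\theta$, the sample covariance and the replicates, there are data on which it returns an efficient vector with probability at most $1/2$.*

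*Proof.* By Theorem 2(a) and Markov's inequality, $\|\widehat P-P^*\|_{\rm re}\le\alpha/4$ with probability at least $1-\delta$. On this event, any maximizer of $\sum_jt_j$ subject to $\widehat P\{x\ge t\}\ge1-3\alpha/4$ is efficient. This proves (a). See Appendix E for (b). □

Part (b) covers conformal procedures built from the replicates, with any score and any rule for merging runs. It compares sizes exactly, and does not assert that the resulting limits are worse by a constant factor.

## References

Alon, N., Matias, Y., and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. System Sci.*, 58:137–147.

Aronow, P. M. and Lopatto, P. (2026). Optimal central limit theorem for bounded random variables in high dimensions. *arXiv:2609.07067*.

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A., and Plan, Y. (2020). Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*, 67(6).

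Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 95:473–480.

Candès, E., Romberg, J., and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59:1207–1223.

Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 45:2309–2352.

Daskalakis, C., Diakonikolas, I., and Servedio, R. (2015). Learning Poisson binomial distributions. *Algorithmica*, 72:316–357.

De, A., Long, P., and Servedio, R. (2018). Learning sums of independent random variables with sparse collective support. *arXiv:1807.07013*.

Efron, B. (1990). More efficient bootstrap computations. *J. Amer. Statist. Assoc.*, 85:79–89.

Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. *Ann. Statist.*, 14:1453–1462.

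He, S. and Lam, H. (2024). Statistically optimal uncertainty quantification for expensive black-box models. *arXiv:2408.05887*.

Hinrichs, A. (2004). Covering numbers, Vapnik–Červonenkis classes and bounds for the star-discrepancy. *J. Complexity*, 20:477–483.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.*, 11:286–295.

Kuchibhotla, A. K. (n.d.). Conformal prediction for validity of resampling inference. Preliminary manuscript.

Lam, H. and Liu, Z. (2023). Bootstrap in high dimension with low computation. In *International Conference on Machine Learning*.

Lin, J., Zhang, A., Lécuyer, M., Li, J., Panda, A., and Sen, S. (2022). Measuring the effect of training data on deep learning predictions via randomized experiments. In *International Conference on Machine Learning*.

Lugosi, G. and Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: a survey. *Found. Comput. Math.*, 19:1145–1190.

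Mendelson, S. (2015). Learning without concentration. *J. ACM*, 62(3).

O'Donnell, R., Servedio, R., and Tan, L.-Y. (2022). Fooling polytopes. *J. ACM*, 69(2).

Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. *arXiv:2604.15229*.

Saulis, L. and Statulevičius, V. (1991). *Limit Theorems for Large Deviations*. Kluwer.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16:264–280.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wager, S., Hastie, T., and Efron, B. (2014). Confidence intervals for random forests: the jackknife and the infinitesimal jackknife. *J. Mach. Learn. Res.*, 15:1625–1651.

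Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13:768–774.

# APPENDIX

## A Proof of Theorem 1(a)

Write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. This is at most the $\chi^2$ divergence, and at most twice the total variation distance.

**Lemma 1.** *There is an absolute constant $k_0$ such that, for every sufficiently large integer $K$, there are two lists $g^0,g^1$ of $k=k_0+1001K$ nonnegative integers with the following properties. The lists have equal sums and equal sums of squares. The first entry of $g^0$ is zero, and all other entries of both lists are positive. For independent Poisson(1) variables $\xi_i$, the laws $Q_0,Q_1$ of $\sum_ig_i^0\xi_i$ and $\sum_ig_i^1\xi_i$ satisfy*

$$H^2(Q_0,Q_1)\le Ce^{-k}.$$

*Proof.* Put $\ell=1000$ and $r=20\ell$.

*Step 1: the mask.* For $s\ge1$ and $i\le\ell$, choose $u_{s,i}$ independently and uniformly among the integers in $(2^{s-1},2^s]$. Define

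$$M_m(z)=\sum_{s=0}^mz^{2^s}+\sum_{s=1}^m\sum_{i=1}^\ell z^{u_{s,i}}.$$

We claim that for some realization,

$$(|t|+2^{-m})^r\,\big|e^{M_m(e^{\mathrm it})}\big|\le Ce^{0.3\ell m}\qquad\text{for all }m\ge0,\ |t|\le\pi .\tag{4}$$

The case $m=0$ is immediate. For $m\ge1$, let $X_m(t)=\sum_{s\le m}\sum_i\cos(tu_{s,i})$. Hoeffding's inequality gives

$$\mathbb P\{X_m(t)-\mathbb EX_m(t)>0.1\ell m\}\le e^{-5m}.$$

There are at most $7\cdot2^m$ multiples of $2^{-m}$ in $[-\pi,\pi]$, and $\sum_{m\ge1}7\cdot2^me^{-5m}<1$. The function $X_m-\mathbb EX_m$ is $4\ell2^m$-Lipschitz. Hence some realization has $X_m(t)\le\mathbb EX_m(t)+0.1\ell m+4\ell$ for all $m$ and $t$. Fix it.

Summing a geometric series gives $|\mathbb E\cos(tu_{s,i})|\le\min\{1,2\pi2^{-s}/|t|\}$. If $|t|\ge2^{-m/10}$, it follows that $\mathbb EX_m(t)\le0.1\ell m+C$. Then $\operatorname{Re}M_m(e^{\mathrm it})\le0.2\ell m+m+C$, which gives (4). If $|t|<2^{-m/10}$, the left side of (4) is at most $2^r2^{-2\ell m}e^{1+(\ell+1)m}\le C$.

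*Step 2: the lists.* Let

$$V_0(z)=\sum_{i\text{ even}}\binom riz^i,\qquad V_1(z)=\sum_{i\text{ odd}}\binom riz^i,\qquad\text{so that}\quad V_0-V_1=(1-z)^r.$$

Take $2^K\ge r$. For $\omega\in\{0,1\}$, let $g^\omega$ list the exponents of $V_\omega+M_K$ with multiplicity. Then $k=2^{r-1}+1+(\ell+1)K$. The assertions about zeros are clear. Those about sums follow by differentiating $(1-z)^r$ at $z=1$.

We have $Q_\omega(x)=e^{-k}c_\omega(x)$, where $c_\omega(x)$ is the coefficient of $z^x$ in $e^{V_\omega+M_K}$. It therefore suffices to prove

$$\sum_{x\ge0}\frac{(c_0(x)-c_1(x))^2}{c_1(x)}\le C.\tag{5}$$

The term $x=0$ equals $(e-1)^2$. For $x\ge1$, set

$$m=\min\{K,\lceil\log_2x\rceil\},\qquad y=\lceil x/2^m\rceil .$$

Then $x>2^{m-1}$, and $y>1$ only if $m=K$. At most $2^m$ integers $x$ share a pair $(m,y)$. If $m<K$, every term of $M_K-M_m$ has degree above $x$, so we may replace $M_K$ by $M_m$ when computing $c_\omega(x)$.

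*Step 3: the numerator.* Let $\rho=y^{2^{-m}}$ and $z=\rho e^{\mathrm it}$. Every exponent $a$ in $V_0$, $V_1$ or $M_m$ satisfies $\rho^a-1\le(y-1)a2^{-m}$. This is trivial when $y=1$, and follows from $a\le2^m$ otherwise. The exponents of $M_m$ sum to at most $C2^m$. Consequently

$$\operatorname{Re}M_m(z)\le\operatorname{Re}M_m(e^{\mathrm it})+Cy,\qquad|V_\omega(z)|\le Cy,\qquad|1-z|\le y(|t|+2^{-m}).$$

In particular, $|e^{V_0(z)}-e^{V_1(z)}|\le|1-z|^re^{Cy}$. Cauchy's estimate on the circle $|z|=\rho$, together with (4) and $\rho^{-x}\le y^{1-y}$, gives

$$|c_0(x)-c_1(x)|\le C^yy^{-y}e^{0.3\ell m}.\tag{6}$$

*Step 4: the denominator.* The coefficient $c_\omega(x)$ is the sum of $\prod_i1/\xi_i!$ over nonnegative integer solutions of $\sum_ig_i^\omega\xi_i=x$. The numbers $u_{s,i}$ with $s\le m-12$ have total at most $\ell2^{m-11}\le2^{m-1}<x$.

Choose any subset of these entries. The remainder of $x$ can be written using each of $1,2,\dots,2^{m-1}$ at most once and $2^m$ at most $y$ times. This produces at least $2^{\ell(m-12)}$ distinct solutions, so

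$$c_\omega(x)\ge2^{\ell(m-12)}/y!\,.\tag{7}$$

By (6) and (7), the terms $x\ge1$ in (5) sum to at most

$$C\sum_{m\ge0}\big(2e^{0.6\ell}2^{-\ell}\big)^m\sum_{y\ge1}C^{2y}\,y!\,y^{-2y}.$$

Both series converge, the first because $0.6\ell<(\ell-1)\log2$. □

**The data.** Put $d=\lfloor\kappa/4\rfloor$, and take the least $K$ with $e^k\ge6d$. For large $\kappa$ we have $e^k\le Cd$, $dk\le n/2$ and $k^2\le n$.

For $\omega\in\{0,1\}^d$, form $d$ blocks of $k$ observations. Block $j$ consists of the vectors $g_i^{\omega_j}e_j$, $i\le k$, where $e_j$ is the $j$-th coordinate vector. The other $n-dk$ observations are zero and form the *reservoir*.

The sample mean and sample covariance do not depend on $\omega$. Observing a replicate is thus equivalent to observing the resample total $Y=n\widehat\theta+\sqrt n\,T$, and this change of variables preserves rectangles. Let $P_\omega$ be the law of $Y$.

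**Neighbours are hard to distinguish.** Fix $j$ and condition on the counts in all other blocks. Let $n'\ge n/2$ be the size of block $j$ together with the reservoir, and let $N$ be the number of draws falling there. Given $N$, the number of draws in block $j$ is $\mathrm{Bin}(N,q)$ with $q=k/n'$.

This law is within total variation $q$ of $\mathrm{Poi}(Nq)$ (Barbour and Hall, 1984). Moreover,

$$H^2(\mathrm{Poi}(Nq),\mathrm{Poi}(k))\le(Nq-k)^2/k,$$

and the right side has mean at most $q$, since $N\sim\mathrm{Bin}(n,n'/n)$. Draws are allocated uniformly within the block. So $P_\omega$ is within squared Hellinger distance $6q\le6/d$ of the law under which $Y_j\sim Q_{\omega_j}$ independently of the other coordinates. Lemma 1 now gives

$$H^2(P_\omega,P_{\omega'})\le C/d\qquad\text{when $\omega$ and $\omega'$ differ in one entry.}\tag{8}$$

**Distant vectors are separated by a rectangle.** For arbitrary $\omega,\omega'$, let $J=\{j:\omega_j=0,\ \omega'_j=1\}$. Use the same resample for both data sets, and consider the event $\{Y_j\ge1\text{ for all }j\in J\}$. If it occurs under $\omega$, it occurs under $\omega'$.

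For $j\in J$, let $E_j$ be the event that block $j$ receives exactly one draw, on its first observation, while every other block in $J$ receives a draw outside its first observation. The $E_j$ are disjoint. On each of them, the rectangle event occurs under $\omega'$ but not under $\omega$.

The requirement on block $j$ has probability $(1-k/n)^{n-1}\ge e^{-k-1}$. Given it, the other requirements fail with probability at most

$$d\Big(1-\frac{k-1}{n-k}\Big)^{n-1}\le de^{1-k}<\frac12 .$$

Hence $\|P_\omega-P_{\omega'}\|_{\rm re}\ge c|J|/d$. Exchanging $\omega$ and $\omega'$ gives $\|P_\omega-P_{\omega'}\|_{\rm re}\ge c\,\mathrm{Ham}(\omega,\omega')/d$, where Ham is Hamming distance.

**Conclusion.** Given $\widehat P$, let $P_{\widehat\omega}$ be a nearest member of the family. Then $\mathrm{Ham}(\widehat\omega,\omega)\le Cd\,\|\widehat P-P_\omega\|_{\rm re}$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds $\max_\omega\mathbb E\,\mathrm{Ham}(\widehat\omega,\omega)$ below by $d/2$ times the least overlap $\sum\min\{P_\omega^{\otimes B},P_{\omega'}^{\otimes B}\}$ between neighbours. By Cauchy–Schwarz and (8), this overlap is at least $\frac12(1-H^2/2)^{2B}\ge\frac12e^{-CB/d}$. The theorem follows. □

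## B Proof of Theorem 2(a)

For $a\in\mathcal V$, define

$$\Lambda_a(\lambda)=\frac1n\sum_{i,i'}\min\Big\{\frac{(a_i-a_{i'})^2}{\lambda^2},1\Big\},\qquad\lambda(a)=\sup\{\lambda>0:\Lambda_a(\lambda)\ge D\},$$

with $\sup\emptyset=0$. If $\lambda(a)>0$, continuity gives $\Lambda_a(\lambda(a))=D$.

For $\lambda>\lambda(a)$, some $i'$ has $\sum_i\min\{(a_i-a_{i'})^2/\lambda^2,1\}<D$. So $a$ is the sum of a constant vector, a vector with at most $D$ nonzero entries, and a vector of norm at most $\sqrt D\lambda$. Projecting onto $\mathcal V$ and letting $\lambda\downarrow\lambda(a)$ yields

$$\operatorname{dist}(a,\mathcal S_D)\le\sqrt D\,\lambda(a).\tag{9}$$

We first show that $\lambda(a)$ is a scale at which the bootstrap law has little mass near a boundary. The lemma is a variant of the Littlewood–Offord theorem for polytopes of O'Donnell et al. (2022); see also Section 2 of Aronow and Lopatto (2026). We prove the form we need using Stein's exchangeable pairs.

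**Lemma 2.** *Suppose a matrix has at most $2p$ rows $a_j$, each with $\Lambda_{a_j}(1)=D$. For any thresholds $t_j$, the variable $M=\max_j(\langle a_j,w\rangle-t_j)$ satisfies $\mathbb P(|M|\le2)\le C\sqrt{L/D}$.*

*Proof.* We may assume $D\ge32L$. Let $I=(I_1,\dots,I_n)$ be the uniform draws, let $S_j=\sum_\nu a_{jI_\nu}$, and let $J$ be the least index attaining $M$. Redraw one uniformly chosen entry of $I$ to obtain $S',M',J'$.

Let $\chi(x)$ be $x$ clipped to $[-1,1]$, and let $g(x)$ be $x+2$ clipped to $[0,5]$. Put $F_j=\chi(S'_j-S_j)$. Then $F_J\le\chi(M'-M)\le F_{J'}$. Since $g\ge0$, exchangeability gives

$$\mathbb E[(g(M')-g(M))\chi(M'-M)]\le\mathbb E[g(M')F_{J'}-g(M)F_J]=-2\,\mathbb E[g(M)F_J].$$

The integrand on the left is at least $\mathbb 1\{|M|\le2\}(F_J)_+^2$. Conditioning on $I$, we obtain

$$\mathbb E[\mathbb 1\{|M|\le2\}V_J]\le10\,\mathbb E\max_j|U_j|,$$

where

$$U_j=\sum_{\nu}\frac1n\sum_i\chi(a_{ji}-a_{jI_\nu}),\qquad V_j=\sum_\nu\frac1n\sum_i\chi(a_{ji}-a_{jI_\nu})_+^2 .$$

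Each $U_j$ is a sum of independent centered variables in $[-1,1]$ with total variance at most $D$. Bernstein's inequality gives $\mathbb E\max_j|U_j|\le C\sqrt{DL}$. Each $V_j$ is a sum of independent variables in $[0,1]$ with total mean $D/2$. Chernoff's inequality gives $\mathbb P(\min_jV_j<D/4)\le2pe^{-D/16}\le e^{-D/32}$. Combining these bounds proves the lemma. □

**Lemma 3.** *Let $D\ge L$. Suppose $A$ and $\widehat A$ have rows $a_j=v_j+r_j$ and $\widehat a_j=v_j+\widehat r_j$, with $v_j\in\mathcal S_D$ and $r_j,\widehat r_j\in\mathcal V$. Suppose that for all $j,l$,*

$$\|r_j\|\le21\sqrt D\,\lambda(a_j),\qquad\|\widehat r_j-r_j\|_\infty\le\gamma\|r_j\|,\qquad|\langle\widehat r_j,\widehat r_l\rangle-\langle r_j,r_l\rangle|\le\gamma\|r_j\|\|r_l\|.$$

*Then the laws of $Aw$ and $\widehat Aw$ are within $C(\sqrt{L/D}+\gamma L^2D^{3/2})$ in $\|\cdot\|_{\rm re}$.*

*Proof.* We may assume $\gamma L^2D^{3/2}\le1$. After appending the negatives of all rows, it suffices to compare the probabilities of an orthant $\{x\le t\}$ in $\mathbb R^{2p}$.

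*Step 1: normalization.* If $\lambda(a_j)>0$, divide row $j$ of both matrices, and $t_j$, by $\lambda(a_j)$. If $\lambda(a_j)=0$, then $\widehat a_j=a_j$. In that case increase $t_j$ slightly, without changing either event, and rescale so that $|\langle a_j,w\rangle-t_j|>2$ for every $w$. Such a row cannot attain the maximum $M=\max_j(\langle a_j,w\rangle-t_j)$ when $|M|\le2$. Thus Lemma 2 gives

$$\mathbb P(|M|\le2)\le C\sqrt{L/D}.\tag{10}$$

Now $\|r_j\|,\|\widehat r_j\|\le C\sqrt D$. The matrix $\Delta=\widehat A-A$ has zero row sums, and its entries are bounded by $\eta:=21\gamma\sqrt D\le21/L$.

Adding a constant to row $j$ of both matrices, and $n$ times that constant to $t_j$, changes nothing. We may therefore assume that $v_j$ has at most $D$ nonzero entries. Define the *head* of row $j$ as

$$H_j=\operatorname{supp}(v_j)\cup\{i:\max(|r_{ji}|,|\widehat r_{ji}|)>1/L\}.$$

Its size is at most $h:=CDL^2$.

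*Step 2: smoothing.* We use the usual soft maximum (as in Chernozhukov et al., 2017). Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put

$$F(x)=L^{-1}\log\sum_je^{L(x_j-t_j)},\qquad f=\psi\circ F,\qquad\pi=\nabla F,\qquad\pi_J=\sum_{j\in J}\pi_j .$$

The vector $\pi$ is a probability vector, and $\nabla f=\psi'(F)\pi$. We need three facts.

(i) $\pi_j(x+y)\le e^{2L\|y\|_\infty}\pi_j(x)$ and $\sum_{j,l}|\partial_{jl}f|\le CL$. Both follow by direct calculation.

(ii) If $\|y\|_\infty\le1/L$, then $\|\nabla f(x+y)-\nabla f(x)-\nabla^2f(x)y\|_1\le CL^2\sum_j\pi_j(x)y_j^2$.

To see this, differentiate along the segment from $x$ to $x+y$. Let $\bar y$ and $\sigma^2$ be the mean and variance of $y$ under $\pi$. Then $\dot F=\bar y$, $\ddot F=L\sigma^2$, $\dot\pi_j=L\pi_j(y_j-\bar y)$ and $\ddot\pi_j=L^2\pi_j((y_j-\bar y)^2-\sigma^2)$. Taylor's theorem and (i) give the bound.

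(iii) If $x$ and $x'$ agree outside $J$, then $\|\nabla f(x)-\nabla f(x')\|_1\le C(\pi_J(x)+\pi_J(x'))$.

This is trivial if the sum on the right exceeds $1/2$. Otherwise use the identity $e^{LF(x)}(1-\pi_J(x))=e^{LF(x')}(1-\pi_J(x'))$ and the proportionality of $\pi(x)$ and $\pi(x')$ outside $J$. They show that $|F(x)-F(x')|$ and $\|\pi(x)-\pi(x')\|_1$ are each at most twice that sum.

*Step 3: interpolation.* For $s\in[0,1]$, let $Y_\nu$ equal $\widehat A_{I_\nu}$ with probability $s$ and $A_{I_\nu}$ otherwise, independently over $\nu\le n$. Put $S=\sum_\nu Y_\nu$, $U=S-Y_n$ and $A^\tau=A+\tau\Delta$. By symmetry among the draws,

$$\frac{d}{ds}\mathbb Ef(S)=\sum_i\mathbb E[f(U+\widehat A_i)-f(U+A_i)]=\int_0^1\sum_i\mathbb E\langle\Delta_i,\nabla f(U+A_i^\tau)\rangle\,d\tau .\tag{11}$$

Obtain $R^\tau$ from $A^\tau$ by setting the head entries of every row to zero. Its entries are at most $1/L$ in absolute value, and its rows have squared norm at most $CD$. Let $J_i=\{j:i\in H_j\}$.

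In (11), replace $\nabla f(U+A_i^\tau)$ by $\nabla f(U)+\nabla^2f(U)R_i^\tau$. By (i)–(iii), the error for each $\tau$ is at most

$$C\eta\,\mathbb E\sum_i\Big[\pi_{J_i}(U+A_i^\tau)+\pi_{J_i}(U)+L^2\sum_j\pi_j(U)(R^\tau_{ji})^2\Big].$$

The second and third terms each sum to at most $Ch$. For the first, note that $\|A^\tau_{I_n}-Y_n\|_\infty\le\eta$. Let $N_j$ be the number of draws in $H_j$. Fact (i) and symmetry give

$$\sum_i\mathbb E\,\pi_{J_i}(U+A_i^\tau)\le Cn\,\mathbb E\,\pi_{J_{I_n}}(S)=C\,\mathbb E\sum_j\pi_j(S)N_j\le C\,\mathbb E\max_jN_j\le Ch.$$

The last step uses $\mathbb Ee^{N_j}\le e^{(e-1)h}$. The replacement therefore costs at most $C\eta DL^2$.

After the replacement, the term containing $\nabla f(U)$ vanishes because $\sum_i\Delta_i=0$. With $\bar r_l=(r_l+\widehat r_l)/2$, what remains is

$$\mathbb E\sum_{j,l}\partial_{jl}f(U)\sum_{i\notin H_l}\Delta_{ji}\bar r_{li}.$$

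Dropping the restriction $i\notin H_l$ changes each inner sum by at most $\eta\sqrt h\,\|\bar r_l\|\le C\eta DL$. Symmetrizing the unrestricted sum in $j,l$ gives $\frac12(\langle\widehat r_j,\widehat r_l\rangle-\langle r_j,r_l\rangle)$, which is at most $C\gamma D$ in absolute value. Using (i) and integrating over $s$, we conclude that

$$|\mathbb Ef(\widehat Aw)-\mathbb Ef(Aw)|\le\zeta:=C\gamma L^2D^{3/2}.$$

This bound holds for every choice of thresholds in $f$.

*Step 4: removing the smoothing.* We have $0\le F(x)-\max_j(x_j-t_j)\le1$. Applying the last bound with thresholds $t_j$ and with thresholds $t_j-2$ gives

$$\mathbb P(M\le-2)-\zeta\le\mathbb P(\widehat Aw\le t)\le\mathbb P(M\le2)+\zeta .$$

Together with (10), this proves the lemma. □

**Analysis of the estimator.** We may assume $\varepsilon$ is below a small constant. Note that $B=L^8\varepsilon^{-8}$ and $D\le2L\varepsilon^{-2}$. For $u,u'\in\mathcal V$,

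$$\mathbb E\langle w,u\rangle\langle w,u'\rangle=\langle u,u'\rangle,\qquad\mathbb E\langle w,u\rangle^4\le4\|u\|^4.\tag{12}$$

*Step 1 of the estimator.* By (12) and the Paley–Zygmund inequality, the set $\{w:|\langle w,u\rangle|>\|u\|/2\}$ has probability at least $9/64$ for $u\ne0$.

The set $\mathcal S_{2D}$ is a union of at most $n^{2D}$ subspaces of dimension at most $2D$. As $u$ ranges over it, the sets above cut out at most $n^{2D}(B+1)^{4D+2}$ subsets of any $B$ points. The logarithm of this number is $O(\varepsilon B)$. Theorem 2 of Vapnik and Chervonenkis (1971) bounds the probability of a uniform deviation above $1/100$ by four times this number times $e^{-cB}$. So, with probability at least $1-Ce^{-cB}$, each of these sets with $u\neq0$ contains more than $1/8$ of the first $\lfloor B/2\rfloor$ count vectors.

Let $q(u)$ be the least nonnegative number exceeded by at most $1/16$ of the values $|\langle w_b,u\rangle|$, $b\le B/2$. On the event just described,

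$$\|u-u'\|\le2(q(u)+q(u'))\qquad\text{whenever }u-u'\in\mathcal S_{2D}.$$

Step 1 minimizes $q(a_j-v)$. The minimum is attained, since the problem reduces to finitely many linear programs.

Let $v_j^*$ be a point of $\mathcal S_D$ nearest to $a_j$. Chebyshev's and Hoeffding's inequalities give $q(a_j-v_j^*)\le5\|a_j-v_j^*\|$ for all $j$, with probability at least $1-pe^{-cB}$. Hence $\|v_j-v_j^*\|\le20\|a_j-v_j^*\|$. By (9), the residual $r_j=a_j-v_j$ satisfies $\|r_j\|\le21\sqrt D\lambda(a_j)$. The total failure probability so far is at most $\varepsilon$.

*Steps 2 and 3 of the estimator.* Condition on the first half. We have $y_{b,j}=\langle w_b,r_j\rangle$ and $w_{b,i}-1=\langle w_b,e_i-\mathbf 1/n\rangle$. By (12), the products in Step 2 have means $\langle r_j,r_l\rangle$ and $r_{ji}$. Their standard deviations are at most $2\|r_j\|\|r_l\|$ and $2\|r_j\|$, respectively.

A median of $G$ group means from $N$ observations errs by more than $C\sqrt{G/N}$ standard deviations with probability at most $e^{-G/8}$ (Lugosi and Mendelson, 2019, Theorem 2). There are at most $e^{2L}$ estimates. Thus the true residuals solve (3) with probability at least $1-e^{-L}\ge1-1/n$.

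If $D<n$, then $1/n\le\varepsilon$. If $D\ge n$, then $v_j^*=a_j$, so the residuals vanish and solve (3) surely.

When the true residuals solve (3), the case $j=l$ and $\gamma_0\le1/2$ imply $\|\widehat r_j\|^2\le3\|r_j\|^2$. The hypotheses of Lemma 3 then hold with $\gamma=4\gamma_0$. With probability at least $1-2\varepsilon$,

$$\|\widehat P-P^*\|_{\rm re}\le C\big(\varepsilon+L^4B^{-1/2}\varepsilon^{-3}\big)\le C\varepsilon .$$

The distance never exceeds 1, so its expectation is also at most $C\varepsilon$. □

## C Proof of Theorem 1(b)

Rectangles have VC dimension $2p$, so the empirical measure has risk at most $C\sqrt{p/B}$ (Vershynin, 2018, Theorem 8.3.23).

For the other bound we guess the missing counts. This is the compression argument of Ashtiani et al. (2020), followed by minimum distance selection (Yatracos, 1985). Put $\varepsilon=(nL^8/B)^{1/10}$, and assume $\varepsilon\le1/2$. Let $B_0=\lceil L^8\varepsilon^{-8}\rceil$, so that $B_0\le2\varepsilon^2B/n\le B/4$.

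There are at most $4^{nB_0}$ possible tables of counts for the first $B_0$ resamples. Run the estimator of Section 3 on the first $B_0$ replicates with each table. This gives a finite family of candidate laws. The candidate $P^\circ$ obtained from the true table has $\mathbb E\|P^\circ-P^*\|_{\rm re}\le C\varepsilon$.

The candidates have finite support. For each pair, choose a rectangle attaining their distance. Return a candidate $\widehat P$ that minimizes the largest discrepancy, over these rectangles, from the empirical measure of the remaining replicates.

Let $\Delta$ be the largest discrepancy between that empirical measure and $P^*$ on the same rectangles. Hoeffding's inequality gives $\mathbb E\Delta\le C\sqrt{nB_0/B}\le C\varepsilon$. The minimizing property gives $\|\widehat P-P^\circ\|_{\rm re}\le2\|P^\circ-P^*\|_{\rm re}+2\Delta$. The triangle inequality finishes the proof. □

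## D Proof of Theorem 2(b)

Put $s=\lfloor\min\{n,p\}^{1/4}\rfloor$ and $\delta=1/\log s$. Limits below are as $s\to\infty$. A greedy packing of words of length $s$ over $s$ letters gives a family $\mathcal J$ of $s$-element subsets of $\{1,\dots,s^2\}$ such that

$$|\mathcal J|\ge(s/4)^{s/2},\qquad|J\setminus J'|\ge s/2\quad\text{for distinct }J,J'\in\mathcal J.$$

Choose $J$ uniformly from $\mathcal J$. Let $\sigma_j^2=1+\delta\,\mathbb 1\{j\in J\}$, and draw independent vectors $x_j\sim N(0,\sigma_j^2I_s/s)$ for $j\le s^2$. Block $j$ consists of the $s$ observations $\sqrt n\,x_{ji}e_j$. All other observations are zero.

Given the counts, the estimator sees at most $B+1$ linear functionals of each $x_j$. The Kullback–Leibler divergence from the experiment with all variances equal to 1 is therefore at most $s(B+1)\delta^2/4$. By Fano's inequality, if $B\le c\log^3s$, every rule misidentifies $J$ with probability at least $1/2$.

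Call the data *regular* if $|\|x_j\|^2-\sigma_j^2|\le s^{-1/3}$ and $\|x_j\|_\infty\le s^{-1/3}$ for all $j$. This has probability $1-o(1)$.

The counts in the blocks are within total variation $s^3/n=o(1)$ of independent Poisson(1) variables $\xi_{ji}$ (Barbour and Hall, 1984). With Poisson counts, the coordinates $\sum_ix_{ji}(\xi_{ji}-1)$ are independent. For regular data, their standardized cumulants of order $k\ge3$ are at most $(2s^{-1/3})^{k-2}$ in absolute value.

If a standardized variable has cumulants bounded by $k!/\Delta^{k-2}$ for all $k\geq3$, its upper tail at $z\ge0$ is $(1+o(1))(1-\Phi(z))$ when $\Delta\to\infty$ and $z=o(\Delta^{1/3})$ (Saulis and Statulevičius, 1991, Lemma 2.3). Choose $z$ with $1-\Phi(z)=1/s$, so that $z^2\delta\to2$. Uniformly over regular data, coordinate $j$ then exceeds $z$ with probability $(e+o(1))/s$ if $j\in J$, and $(1+o(1))/s$ otherwise.

For distinct $J,J'$, let $u=|J\setminus J'|/s\in[1/2,1]$. Consider the rectangle requiring all coordinates in $J\setminus J'$ to be at most $z$. Its bootstrap probability is $e^{-eu}+o(1)$ for regular data from $J$, and $e^{-u}+o(1)$ for regular data from $J'$. The two limiting values differ by more than $0.3$.

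An estimate with error below $1/8$ thus identifies $J$ whenever the data are regular. The risk is consequently at least $\frac18(\frac12-o(1))\ge\frac1{20}$. □

## E Proof of Theorem 3(b)

Use the data of Appendix A, but now take the largest $K$ with $e^k\le d/100$. Then $e^k\ge cd$ and (8) still holds. Limits are as $\kappa\to\infty$. Draw the $\omega_j$ independently, equal to 1 with probability $1/50$, and put $\beta=\alpha e^k$.

Express the limits on the scale of $Y$. Replacing $t_j$ by $\max\{0,\lceil t_j\rceil\}$ preserves efficiency, so assume that the $t_j$ are nonnegative integers. An efficient vector then has $t_j=0$ for $j>d$.

With probability $1-o(1)$, at least $e^k$ blocks have $\omega_j=1$. Each such block has $\mathbb P(Y_j=0)\le e^{-k}$. Setting $t'_j=1$ on $\lfloor\beta/2\rfloor$ of them, and $t'_j=0$ elsewhere, gives probability at least $1-\alpha/2$. So an efficient $t$ has

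$$\sum_jt_j\ge\lfloor\beta/2\rfloor .\tag{13}$$

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence $\mathbb P(Y\ge t)\le\prod_j\mathbb P(Y_j\ge t_j)$, and an efficient $t$ also satisfies

$$\sum_j\mathbb P(Y_j<t_j)\le-\log(1-\alpha)\le1.16\alpha.\tag{14}$$

Since $k^2=o(n)$, every pattern of counts $\xi$ in a block with at most $2k$ draws has probability at least $(1-o(1))e^{-k}/\prod_i\xi_i!$. It follows that

$$\mathbb P(Y_j=x)\ge(1-o(1))e^{1-k}\qquad\text{for integers }0\le x\le2^K,$$

except when $\omega_j=1$ and $x=0$, where the bound is $(1-o(1))e^{-k}$. Indeed, if $\omega_j=0$, write $x$ in binary and sum over the count of the zero entry. If $\omega_j=1$ and $x\ge1$, write $x-1$ in binary and add any one of the $r$ ones supplied by $V_1$.

An efficient $t$ has $t_j\le2\,\mathbb EY_j\le C2^K$ by Markov's inequality. If $t_j>2^K$, the solutions counted in (7) give

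$$\mathbb P(Y_j<t_j)\ge\mathbb P(Y_j=2^K)\ge\tfrac12e^{-k}2^{\ell(K-12)}\ge3e^{-k}t_j .$$

Let $N_1=\#\{j:t_j\ge1,\ \omega_j=1\}$. For large $\kappa$, these bounds and (14) imply

$$e\sum_jt_j-(e-1)N_1\le1.17\beta .$$

Since $N_1\le\sum_jt_j$, we get $\sum_jt_j\le1.17\beta$. Combining the display with (13) gives $N_1\ge\beta/10$.

Finally, let $\widehat J=\{j\le d:t_j\ge1\}$ if this set has at most $1.17\beta$ elements, and let $\widehat J=\emptyset$ otherwise. By (8), changing one $\omega_j$ moves the law of the observations by at most $C\sqrt{B/d}$ in total variation. Therefore

$$\mathbb E\,\#\{j\in\widehat J:\omega_j=1\}\le\frac{\mathbb E|\widehat J|+Cd\sqrt{B/d}}{50}\le0.04\beta,$$

provided $B\le c\alpha^2\kappa$ with $c$ small. By Markov's inequality, the procedure is efficient with probability at most $0.4+o(1)$ on average over $\omega$. For large $\kappa$, some $\omega$ has success probability at most $1/2$. □
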